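\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\ke}{k_{\epsilon}}
\newcommand{\tg}{\mu^{\star}}
\newcommand{\cFe}{\mathcal F_{\epsilon}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}

\title{Elementary Proofs of the Guarantees for Variational Inference with Fixed-Variance Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) replaces a target distribution by the member of a tractable family that is closest to it in reverse Kullback-Leibler (KL) divergence. For equally weighted mixtures of $n$ Gaussians with fixed variance, Huix, Korba, Durmus and Moulines proved a descent lemma and an approximation theorem. The theorem bounds the error by $C^2(\log n+1)/n$ when the target is itself a mixture of such Gaussians. We prove it by expanding one square and applying $\log t\le t-1$. The proof gives a single sequence of means whose first $n$ terms achieve $(C^2-1)/n$ for every $n$. For each fixed $n$, this bound already follows from a sampling argument of Goldfeld, Greenewald, Niles-Weed and Polyanskiy. Ours is a deterministic counterpart that needs fewer tools. We also give a short proof of the descent lemma, which removes its moment assumption and reduces the growth of its constant from $n$ to $\sqrt{\log n}$.
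\end{abstract}

\section{Introduction}

Bayesian inference requires expectations under a posterior $\tg$ on $\R^d$ that can rarely be normalized or sampled exactly. Variational inference \citep{blei2017} computes them under a surrogate, chosen in a family $\C$ by solving
\begin{equation}\label{eq:vi}
\min_{q\in\C}\KL(q|\tg),\qquad \KL(q|\tg)=\int q\log\frac{q}{\tg}.
\end{equation}
The quality of the surrogate depends on how well an algorithm solves \eqref{eq:vi}, which is a question of \emph{optimization}, and on how small the minimum is, which is a question of \emph{approximation}.

\citet{huix2024} addressed both questions for mixtures of $n$ Gaussians with equal weights and a common fixed variance. Their Proposition~4 shows that gradient descent on the means decreases the objective, provided the second moments of the iterates stay bounded. Their main theorem (Theorem~7) bounds the minimum in \eqref{eq:vi} by $C_{\tg}^2(\log n+1)/n$. Its proof adapts an induction of \citet{li1999}, and relies on three auxiliary lemmas and a Hellinger estimate.

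That proof is not the simplest one available. \citet[Lemma~1 and Proposition~5]{goldfeld2020} had bounded the expected KL divergence of a smoothed empirical measure, and their bound implies the theorem without the logarithm. Theirs is the simplest earlier proof that we know, so we compare with it as well.

\paragraph{Contributions.}
We prove the approximation theorem in full from one identity and the inequality $\log t\le t-1$ (Theorem~\ref{th:main}). None of the lemmas of \citet{huix2024} is needed. Compared with \citet{goldfeld2020}, the proof dispenses with the random sample, independence, the variance formula and Jensen's inequality. It also gives one sequence of means that works for all $n$, which independent sampling does not. This second gain is modest: their proof is about as short, and rests on the same second moment. We claim neither the rate $1/n$ nor the device of adding one term at a time, which is due to \citet{jones1992} and \citet{barron1993}. We also prove the descent lemma by a direct computation (Proposition~\ref{prop:descent}). To our knowledge, its validity without a moment assumption and its constant are new.

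Section~\ref{sec:background} fixes the objective and the algorithm. Section~\ref{sec:optim} treats the descent lemma. Section~\ref{sec:approx} proves the main theorem and does not depend on Section~\ref{sec:optim}. Section~\ref{sec:related} traces the ideas that we use.

\paragraph{Notations.}
Absolutely continuous measures are identified with their densities. An integral with no measure displayed is a Lebesgue integral over $\R^d$. For fixed $\epsilon>0$, $\ke$ is the density of $\mathcal N(0,\epsilon^2\mathrm I_d)$, $\ke^x=\ke(\cdot-x)$, and $\ke\star\mu=\int\ke^x\,d\mu(x)$. The target is written $\tg=e^{-V}/Z$.

\section{The mollified relative entropy}\label{sec:background}

The variational family is
\begin{equation*}
\C_n=\Big\{\frac1n\sum_{i=1}^n\ke^{x^i}\;:\;x^1,\dots,x^n\in\R^d\Big\},
\end{equation*}
where the means may coincide. Its elements are the densities $\ke\star\mu$ with $\mu=\frac1n\sum_i\delta_{x^i}$. Up to the constant $\log Z$, their divergence from $\tg$ is the \emph{mollified relative entropy} of \citet{huix2024},
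\begin{equation*}
\cFe(\mu)=\int V\,(\ke\star\mu)+\int(\ke\star\mu)\log(\ke\star\mu).
\end{equation*}

\subsection{Algorithm}

Wasserstein gradient descent with step-size $\gamma>0$ moves the atoms of $\mu_l=\frac1n\sum_i\delta_{x_l^i}$ by
\begin{equation}\label{eq:wgd}
\begin{gathered}
x_{l+1}^i=x_l^i-\gamma\nabla\cFe'(\mu_l)(x_l^i),\\
\nabla\cFe'(\mu):=\ke\star\nabla V+\ke\star\nabla\log(\ke\star\mu).
\end{gathered}
\end{equation}
We take this formula as the definition of $\nabla\cFe'$, and use no calculus on the Wasserstein space.

\section{Optimization Guarantees}\label{sec:optim}

The descent lemma needs only one hypothesis.

\begin{assumption}\label{ass:smooth}
$V$ is differentiable and $\nabla V$ is $L$-Lipschitz.
\end{assumption}

Let $\kappa_n$ be the minimum of $(r\,n^{1/r})^{1/2}$ over the integers $r\ge1$. The choices $r=1$ and $r=1+\lfloor\log n\rfloor$ give
\begin{equation*}
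\kappa_n\le\min\big\{\sqrt n,\ \sqrt{e(1+\log n)}\big\}.
\end{equation*}

\begin{proposition}\label{prop:descent}
Under Assumption~\ref{ass:smooth}, let $M=L+(1+\kappa_n)/\epsilon^2$. For all $\gamma>0$ and $l\ge0$, the iterates \eqref{eq:wgd} satisfy
\begin{equation*}
\cFe(\mu_{l+1})-\cFe(\mu_l)\le-\gamma\Big(1-\frac{\gamma M}2\Big)\|\nabla\cFe'(\mu_l)\|_{L^2(\mu_l)}^2.
\end{equation*}
\end{proposition}

\citet[Proposition~4]{huix2024} also assume that every $\mu_l$ has second moment below some $h$. They obtain the same inequality with the larger constant
\begin{equation*}
L+\frac{1+\sqrt n}{\epsilon^2}+\frac{2\sqrt{hn}+n\sqrt h/2}{\epsilon^3}.
\end{equation*}
The case $r=1$ of the following proof is enough to recover their statement.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Write $x^i=x_l^i$, take any $v_1,\dots,v_n\in\R^d$, and put $\|v\|_n^2=\frac1n\sum_i\|v_i\|^2$. Define the following functions of $(t,y)\in\R\times\R^d$:
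\begin{equation*}
k_i=\ke(y-x^i-tv_i),\quad s_i=\frac{y-x^i-tv_i}{\epsilon^2},\quad q=\frac1n\sum_ik_i,\quad w_i=\frac{k_i}{nq}.
\end{equation*}
The $w_i$ are positive and sum to one. With a dot for $\partial_t$, we have $\dot k_i=-\ps{v_i,\nabla k_i}=\ps{v_i,s_i}k_i$, and
\begin{equation}\label{eq:scores}
\dot q/q=\sum_jw_j\ps{v_j,s_j},\qquad\nabla\log q=-\sum_jw_js_j.
\end{equation}

Let $u(t)=\int q\log q$. Locally uniformly in $t$, the $k_i$ and their derivatives have Gaussian decay in $y$. Also $\log q$ and its derivatives grow at most polynomially, by \eqref{eq:scores} and $k_1/n\le q\le\ke(0)$. We may therefore differentiate under the integral and integrate by parts. Since $\int\dot q=0$ and $\ddot k_i=-\ps{v_i,\nabla\dot k_i}$,
\begin{align}
u'&=\int\dot q\log q=\frac1n\sum_i\int\ps{v_i,\nabla\log q}\,k_i,\label{eq:first}\\
u''&=\int\frac{\dot q^2}q+\int\ddot q\log q
=\int\frac{\dot q^2}q+\frac1n\sum_i\int\ps{v_i,s_i}\ps{v_i,\nabla\log q}\,k_i.\label{eq:second}
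\end{align}

One estimate controls both terms of \eqref{eq:second}. Under the density $k_j$, the variable $\ps{a,s_j}$ is a centered Gaussian with variance $\|a\|^2/\epsilon^2$. Moreover $1\cdot3\cdots(2r-1)\le r^r$, since these $r$ factors have mean $r$. For any vectors $a_1,\dots,a_n$ and any integer $r\ge1$, Jensen's inequality thus gives
\begin{equation}\label{eq:jensen}
\int\Big(\sum_jw_j\ps{a_j,s_j}\Big)^{2r}q
\le\frac1n\sum_j\int\ps{a_j,s_j}^{2r}k_j
\le\frac{r^r}{n}\sum_j\frac{\|a_j\|^{2r}}{\epsilon^{2r}}.
\end{equation}
With $r=1$ and $a_j=v_j$, this reads $\int\dot q^2/q\le\|v\|_n^2/\epsilon^2$. Next fix $i$, take $a_j=v_i$ for all $j$, and let $r$ attain $\kappa_n$. As $k_i\le nq$,
\begin{equation*}
\|\ps{v_i,\nabla\log q}\|_{L^2(k_i)}
\le\Big(n\int\ps{v_i,\nabla\log q}^{2r}q\Big)^{\frac1{2r}}
\le\frac{\kappa_n\|v_i\|}{\epsilon}.
\end{equation*}
By Cauchy-Schwarz, the $i$-th integral in the last sum of \eqref{eq:second} is at most $\kappa_n\|v_i\|^2/\epsilon^2$. Hence, for every $t$,
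\begin{equation}\label{eq:hessian}
u''(t)\le\frac{1+\kappa_n}{\epsilon^2}\|v\|_n^2.
\end{equation}

For the potential term, integrate $V(y+\gamma v_i)\le V(y)+\gamma\ps{\nabla V(y),v_i}+L\gamma^2\|v_i\|^2/2$ against $\ke^{x^i}$ and average over $i$. Adding the Taylor bound on $u(\gamma)$ given by \eqref{eq:first} and \eqref{eq:hessian}, we get
\begin{equation*}
\cFe\Big(\frac1n\sum_i\delta_{x^i+\gamma v_i}\Big)
\le\cFe(\mu_l)+\frac\gamma n\sum_i\ps{\nabla\cFe'(\mu_l)(x^i),v_i}+\frac{M\gamma^2}2\|v\|_n^2.
\end{equation*}
The choice $v_i=-\nabla\cFe'(\mu_l)(x^i)$ concludes the proof.
\end{proof}

\begin{remark}
The order $\sqrt{\log n}$ in \eqref{eq:hessian} cannot be improved. Let $d=\epsilon=1$, let $n\ge3$ be odd, and set $R=\sqrt{2\log(n-1)}$. Put $x^1=0$, and split the other means equally between $R$ and $-R$. At $t=0$, $q(y)$ is proportional to $e^{-y^2/2}\cosh^2(Ry/2)$. If only $v_1$ is nonzero and $G$ is a standard Gaussian variable, \eqref{eq:second} gives
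\begin{equation*}
\frac{u''(0)}{\|v\|_n^2}\ge R\,\mathbb E[G\tanh(RG/2)]-1\sim\frac2{\sqrt\pi}\sqrt{\log n}\qquad(n\to\infty).
\end{equation*}
\end{remark}

\section{Approximation Guarantees}\label{sec:approx}

We come to the main theorem. The hypothesis and the constant are those of \citet[Theorem~7]{huix2024}. Assumption~\ref{ass:smooth} is not used.

\begin{assumption}\label{ass:mixture}
$\tg=\int\ke^m\,dP(m)$ for some probability measure $P$ on $\R^d$.
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:mixture}, let
\begin{equation*}
C_{\tg}^2=\iint\frac{\ke^m(y)^2}{\tg(y)}\,dP(m)\,dy.
\end{equation*}
There is a sequence $x^1,x^2,\dots$ in $\R^d$ such that, for every $n\ge1$,
\begin{equation*}
\KL\Big(\frac1n\sum_{i=1}^n\ke^{x^i}\,\Big|\,\tg\Big)\le\frac{C_{\tg}^2-1}n.
\end{equation*}
\end{theorem}

In particular,
\begin{equation}\label{eq:original}
\min_{q\in\C_n}\KL(q|\tg)\le C_{\tg}^2\,\frac{\log n+1}n,
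\end{equation}
and the same holds if unequal weights are allowed. This is the theorem of \citet{huix2024}. They take for granted that the minimum is attained. The bound does not depend on this fact, which we check in Appendix~\ref{sec:existence}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $C_{\tg}^2<\infty$. Suppose $x^1,\dots,x^n$ have been chosen, with $n\ge0$. Set $S_n=\sum_{i\le n}\ke^{x^i}$ and $A_n=\int S_n^2/\tg$, so that $A_0=0$. Expand the square below and integrate in $m$ first, all terms being nonnegative. Since $\int\ke^m\,dP(m)=\tg$ and $\int S_n=n$,
\begin{equation}\label{eq:square}
\int\bigg(\int\frac{(S_n+\ke^m)^2}{\tg}\bigg)dP(m)=A_n+2n+C_{\tg}^2.
\end{equation}
A function cannot exceed its mean everywhere, so some choice $x^{n+1}=m$ gives $A_{n+1}\le A_n+2n+C_{\tg}^2$. Summing, $A_n\le n(n-1)+nC_{\tg}^2$ for all $n$. By $\log t\le t-1$,
\begin{equation*}
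\KL\Big(\frac{S_n}n\,\Big|\,\tg\Big)
\le\int\frac{S_n}n\Big(\frac{S_n}{n\tg}-1\Big)
=\frac{A_n}{n^2}-1\le\frac{C_{\tg}^2-1}n.\qedhere
\end{equation*}
\end{proof}

The proof shows where the logarithm in \eqref{eq:original} came from. With $\alpha=1/(n+1)$, \citet{huix2024} follow the optimal KL divergence $D_n$ itself, and their lemmas serve to establish
\begin{equation*}
D_{n+1}\le(1-\alpha)D_n+\alpha^2C_{\tg}^2.
\end{equation*}
This recursion produces a harmonic sum. We follow the upper bound $E_n=A_n/n^2-1$, which is the chi-square divergence of $S_n/n$ from $\tg$. For this quantity, \eqref{eq:square} gives directly
\begin{equation*}
E_{n+1}\le(1-\alpha)^2E_n+\alpha^2(C_{\tg}^2-1),
\end{equation*}
and the squared factor removes the harmonic sum. The logarithm is therefore not a cost of using equal weights.

\begin{remark}
The proof applies word for word to any jointly measurable family of positive probability densities in place of $(\ke^m)_m$. It therefore covers components with different variances, for which \citet[Theorem~D.2]{petit2025} obtained the rate $\log(n)/n$, and removes the logarithm there too.
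\end{remark}

\begin{remark}
Unless $P$ is a Dirac mass, an i.i.d.\ sequence $(X^i)$ drawn from $P$ does not achieve the rate $1/n$ for all $n$ at once. Choose a coordinate $j$ that is not $P$-almost surely constant, and let $H=\{y:y_j\le0\}$. The variables $\ke^{X^i}(H)$ are i.i.d., bounded and nondegenerate, with mean $\tg(H)$. Pinsker's inequality $\KL(q|\tg)\ge2(q(H)-\tg(H))^2$ and the law of the iterated logarithm then give, almost surely,
\begin{equation*}
\limsup_{n\to\infty}\;n\KL\Big(\frac1n\sum_{i=1}^n\ke^{X^i}\,\Big|\,\tg\Big)=\infty.
\end{equation*}
\end{remark}

\section{Related work}\label{sec:related}

\emph{Smoothed empirical measures.} The closest earlier work is \citet{goldfeld2020}. They draw the $n$ means independently from $P$ and compute the variance of the resulting density at each point. This shows that the expected chi-square divergence equals $1/n$ times a chi-square mutual information, which is $C_{\tg}^2-1$ in our notation. They conclude by $\KL\le\log(1+\chi^2)$. Their result describes a random mixture, whereas \eqref{eq:original} asks only for one good mixture. Our proof can be viewed as a derandomization of theirs, after which no product measure is left. Similar estimates are known in information theory as soft covering or channel resolvability bounds \citep{hayashi2006,hou2013}.

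\emph{Greedy approximation.} Averages of $n$ elements of a bounded subset of a Hilbert space approximate its convex hull with squared error $O(1/n)$. The sampling proof of this fact is Maurey's \citep{pisier1981}, and the incremental proof is due to \citet{jones1992} and \citet{barron1993}. Identity \eqref{eq:square} is the incremental step with equal weights in $L^2(dy/\tg)$. In this space the inner product with $\tg$ is the total mass, so the cross term is known exactly. \citet{li1999} developed a more delicate version for the forward divergence $\KL(\tg|q)$, where the approximating mixture sits in the denominator. In the reverse divergence the denominator is the fixed target, and the Hilbert space argument suffices.

\emph{Gradient methods for mixtures.} The scheme \eqref{eq:wgd} discretizes the mixture flow of \citet{lambert2022} with frozen covariances, and \citet{petit2025} extend it to learned variances. \citet{huix2024} prove their descent lemma through Lipschitz estimates on the Wasserstein gradient, separately in the point and in the measure. The second moment enters when they bound the norms of the means. Our computation involves the means only through the centered scores $s_i$. Writing the score of a mixture as an average of scores and applying Jensen's inequality, as in \eqref{eq:scores} and \eqref{eq:jensen}, is a classical device in the study of Fisher information \citep{blachman1965}.

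\section{Conclusion}

Both guarantees of \citet{huix2024} have short direct proofs, and in each case the proof gives more than the original statement. The approximation theorem holds without the logarithm, along one sequence of means. The descent lemma holds with no assumption on the trajectory. The construction in Theorem~\ref{th:main} is an existence argument, and is informative only when $C_{\tg}^2$ is finite. Whether the iterates \eqref{eq:wgd} reach the same accuracy is not addressed here.

\appendix

\section{Existence of minimizers}\label{sec:existence}

The next lemma is not used in the proof of Theorem~\ref{th:main}. It only justifies writing a minimum in \eqref{eq:original}.

\begin{lemma}
Let $\tg$ be a positive probability density. Then $\KL(\cdot|\tg)$ attains its infimum on $\C_n$, and also on the family of mixtures $\sum_{i=1}^np_i\ke^{x^i}$ with $p_i\ge0$ and $\sum_ip_i=1$.
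\end{lemma}

\begin{proof}
Let $D$ be the infimum over either family. We may assume $D<\infty$. Take a minimizing sequence $q_l=\sum_ip_{l,i}\ke^{x_l^i}$. Along a subsequence, each $p_{l,i}$ converges to some $p_i$, and each $x_l^i$ either converges or tends to infinity.

Suppose $\|x_l^i\|\to\infty$, and let $B_l$ be the unit ball centered at $x_l^i$. Then $\tg(B_l)\to0$, while $q_l(B_l)\ge c\,p_{l,i}$ with $c=\int_{\|y\|\le1}\ke>0$. For $\lambda>0$, apply $ab\le a\log a-a+e^b$ with $a=q_l/\tg$ and $b=\lambda\mathbf 1_{B_l}$, and integrate against $\tg$:
\begin{equation*}
\lambda\,q_l(B_l)\le\KL(q_l|\tg)+(e^\lambda-1)\,\tg(B_l).
\end{equation*}
In the limit, $\lambda cp_i\le D$ for every $\lambda>0$, so $p_i=0$.

Thus no mean escapes when the weights are equal, and escaping components vanish when the weights are free. In both cases $q_l$ converges pointwise to a member $q$ of the family. Fatou's lemma, applied to the nonnegative functions $q_l\log(q_l/\tg)-q_l+\tg$, gives $\KL(q|\tg)\le D$.
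\end{proof}

\end{document}
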